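\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kl}{D_{\operatorname{KL}}}
\newcommand{\Mspace}[1]{\mathcal{M}(#1)}

\title{One telescoping sum for the\\ master (time-uniform) PAC-Bayes bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a half-page proof of the master anytime PAC-Bayes bound of Chugg, Wang, and Ramdas. The existing proof calls on four lemmas: Ville's inequality, its reverse-time counterpart, a result on mixtures of martingales, and the Donsker-Varadhan formula. Ours invokes none of them. We observe that supermartingales and reverse submartingales are defined by the same inequality between ordinary integrals. This inequality can be averaged over the prior, after which one telescoping sum handles both directions of time. The only other ingredients are Tonelli's theorem and $x\leq e^x-1$. We also show that combining the two directions within a single family of processes can double the error probability, and that this factor is sharp.
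\end{abstract}

{
\small
\setcounter{tocdepth}{1}
\hypersetup{linkcolor=black}
\tableofcontents
}

\section{Introduction}
\label{sec:intro}

A PAC-Bayes bound controls the average of a random function under every distribution $\rho$ at once, at a cost given by the divergence of $\rho$ from a prior \citep{mcallester1998,catoni2007}. The classical bounds concern one sample size. \citet[Theorem 3.1]{chugg2023} proved a master theorem which holds at all sample sizes simultaneously, and derived from it time-uniform forms of many bounds in the literature. It accepts two kinds of input: a family of nonnegative supermartingales, or a family of nonnegative reverse submartingales.

Their argument is the simplest we know of for the full theorem. It is brief once its four lemmas are granted, but the lemmas carry the work. The Donsker-Varadhan formula \citep{donsker1975} converts a supremum over $\rho$ into a mixture over the prior. A second lemma, proved in an appendix, interchanges this mixture with a conditional expectation. Then one of two maximal inequalities is applied. The forward one is due to \citet{ville1939} and is usually derived from optional stopping. The reverse one is proved separately \citep{lee1990,manole2023}.

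Related treatments concern forward time. \citet{haddouche2023} take the same route for particular supermartingales, with their own conditional Fubini lemma. \citet{balsubramani2026} derives PAC-Bayes inequalities for exponential supermartingales from a variational identity on path space, with the further aim of measuring their slack.

In this note we prove the full theorem directly from the definitions, treating both kinds of input together.

\subsection{Setting}
\label{sec:setting}

Fix a probability space $(\Omega,\cA,\Pr)$ and a measurable parameter space $(\Theta,\cB)$, and let $\Mspace{\Theta}$ denote the probability measures on $\Theta$. A prior is a nonrandom $\nu\in\Mspace{\Theta}$. Let $(\cG_t)_{t\geq t_0}$ be a sequence of sub-$\sigma$-algebras of $\cA$ which is either increasing (a \emph{forward} filtration) or decreasing (a \emph{reverse} filtration).

We consider random functions $P_t,U_t:\Theta\to[-\infty,\infty)$. Each realization of $P_t$ is measurable in $\theta$, and $U_t$ is $\cG_t\otimes\cB$-measurable. Both this joint measurability and the use of one filtration for all $\theta$ are assumed by \citet{chugg2023} through their Lemma B.1. That lemma also asks for jointly measurable conditional expectations, which we do not need. Nothing is assumed about how the data are generated.

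\subsection{Contributions and Outline}

Our contribution is the proof of Theorem~\ref{thm:master}. Table~\ref{tab:compare} sets it beside the original. The savings come from working with inequality~\eqref{eq:shared} below. Since it contains no conditional expectation, no conditional Fubini theorem is required. Since it is the same in both directions of time, one computation replaces two maximal inequalities, with no optional stopping, martingale convergence, or reversal of time.

\begin{table}[h!]
\small
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{r|l|l}
\emph{Task} & \emph{\citet{chugg2023}} & \emph{This note}\\
\hline
Mixing over $\nu$ & Conditional Fubini (Lemma B.1) & Integrate \eqref{eq:shared}\\
All $t$, forward & Ville's inequality (Lemma 2.1, cited) & Sum \eqref{eq:telescope}\\
All $t$, reverse & Reverse Ville's inequality (Lemma 2.2, cited) & The same sum\\
All $\rho$ & Donsker-Varadhan formula (Lemma 2.3, cited) & $x\leq e^x-1$
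\end{tabular}
\caption{What each proof uses. Every entry in the last column is carried out in Section~\ref{sec:proof}.}
\label{tab:compare}
\end{table}

The individual devices are old. Splitting a crossing event according to when the crossing happens goes back to Kolmogorov's maximal inequality, and underlies those of \citet{ville1939} and \citet{doob1953}. The closest relative of our sum is in \citet{gushchin2014} who, following \citet{acciaio2013}, gives two pathwise inequalities, one for supermartingales and one for submartingales. Our forward case corresponds to his first, and our reverse case to his second read backwards. \citet{delapena2026} likewise obtain the forward Ville inequality, with its exact remainder, by telescoping. Applying Tonelli's theorem on an event is the opening step of the conditional Fubini lemmas of \citet{haddouche2023} and \citet{chugg2023}; we find that their remaining steps can be dropped. Finally, our use of $x\leq e^x-1$ is the textbook proof of Gibbs' inequality. What we add is the arrangement around \eqref{eq:shared} which merges these into one short argument, together with the sharp result for mixed families in Proposition~\ref{prop:mixed}.

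\textit{Outline.} Section~\ref{sec:background} recalls the definitions, and Section~\ref{sec:proof} states and proves the theorem. Section~\ref{sec:extensions}, on which the proof does not depend, asks what happens if the direction of time or the filtration varies with $\theta$.

\section{Background}
\label{sec:background}

\textit{Notation.} We write $\E$ for expectation under $\Pr$, $\E[X;A]$ for $\E[X\ind_A]$, and $\E_\rho$ for integration over $\theta\sim\rho$. If $\rho$ has a density $r$ with respect to $\nu$, then $\kl(\rho\|\nu)=\E_\rho\log r$. Otherwise $\kl(\rho\|\nu)=\infty$. A bound whose right hand side is infinite is regarded as true.

Let $(M_t)$ be integrable and adapted to $(\cG_t)$. For a forward filtration, it is a \emph{supermartingale} if $\E[M_{t+1}|\cG_t]\leq M_t$. For a reverse filtration, it is a \emph{reverse submartingale} if $M_{t+1}\leq\E[M_t|\cG_{t+1}]$. In each case we condition on the smaller of $\cG_t$ and $\cG_{t+1}$. Integrated over an event in that $\sigma$-algebra, both definitions read
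\begin{equation}
\label{eq:shared}
\E[M_{t+1};A]\leq\E[M_t;A]\qquad\text{for all }t\geq t_0\text{ and }A\in\cG_t\cap\cG_{t+1}.
\end{equation}
This is all the martingale theory we will use.

\section{A Direct Proof of the Master Theorem}
\label{sec:proof}

\begin{theorem}[Master anytime PAC-Bayes bound; \citealp{chugg2023}]
\label{thm:master}
In the setting of Section~\ref{sec:setting}, suppose that for every $\theta\in\Theta$:
\begin{enumerate}
\item[(i)] $P_t(\theta)\leq U_t(\theta)$ for all $t\geq t_0$;
\item[(ii)] $(e^{U_t(\theta)})_{t\geq t_0}$ is a supermartingale (if the filtration is forward) or a reverse submartingale (if it is reverse), and $\E e^{U_{t_0}(\theta)}\leq1$.
\end{enumerate}
Fix $\delta\in(0,1)$ and a prior $\nu$. On an event of probability at least $1-\delta$, every $t\geq t_0$ and every $\rho\in\Mspace{\Theta}$ satisfy
\begin{equation}
\label{eq:master}
\E_\rho P_t(\theta)\leq\kl(\rho\|\nu)+\log(1/\delta).
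\end{equation}
In particular, one may take $\rho=\rho_t$ for any data-dependent sequence of posteriors $(\rho_t)$.
\end{theorem}

\begin{proof}
Put $W_t=\delta\,\E_\nu e^{U_t(\theta)}$, and call the time $t$ \emph{bad} if $W_t>1$. By Tonelli's theorem, $W_t$ is $\cG_t$-measurable, $\E W_{t_0}\leq\delta$, and integrating \eqref{eq:shared} with $M_t=e^{U_t(\theta)}$ against $\nu$ gives
\begin{equation}
\label{eq:averaged}
\E[W_{t+1};A]\leq\E[W_t;A]\qquad\text{for all }A\in\cG_t\cap\cG_{t+1}.
\end{equation}
Taking $A=\Omega$ shows that every $W_t$ is integrable.

\emph{Step 1: Bad times are unlikely.} Fix $n\geq t_0$. For $t_0\leq t\leq n+1$, let
\[
C_t=\begin{cases}
\{\text{no time in $[t_0,t)$ is bad}\},&\text{if the filtration is forward},\\
\{\text{some time in $[t,n]$ is bad}\},&\text{if the filtration is reverse}.
\end{cases}
\]
Either way, for $t\leq n$ we have $C_{t+1}\subseteq C_t$ and $C_{t+1}\in\cG_t\cap\cG_{t+1}$, and $C_t\setminus C_{t+1}$ is the event that $t$ is the first (resp., last) bad time in $[t_0,n]$. Using that $W_t>1$ on this event, and then \eqref{eq:averaged},
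\begin{equation}
\label{eq:telescope}
\Pr(C_t\setminus C_{t+1})\leq\E[W_t;C_t]-\E[W_t;C_{t+1}]\leq\E[W_t;C_t]-\E[W_{t+1};C_{t+1}].
\end{equation}
Summing over $t=t_0,\dots,n$ gives $\Pr(\text{some time in $[t_0,n]$ is bad})\leq\E W_{t_0}\leq\delta$. Letting $n\to\infty$, we find that with probability at least $1-\delta$ no time is bad.

\emph{Step 2: The bound holds at all other times.} Fix an outcome and a time with $W_t\leq1$. Take any $\rho$ with $\kl(\rho\|\nu)<\infty$ and let $r=\d\rho/\d\nu$, so that $0<r<\infty$ holds $\rho$-almost everywhere. There, $x\leq e^x-1$ with $x=U_t-\log(r/\delta)$ gives
\[
P_t\leq U_t\leq\log r+\log(1/\delta)+\big(\delta e^{U_t}/r-1\big).
\]
Since $\E_\rho[\delta e^{U_t}/r]=\delta\,\E_\nu[e^{U_t}\ind_{\{r>0\}}]\leq W_t\leq1$, the right hand side is $\rho$-integrable and its last term has mean at most zero. Integrating against $\rho$ gives \eqref{eq:master}.
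\end{proof}

\begin{remark}
It is enough for (i) to hold almost surely for each $\theta$, provided $P_t$ is $\cA\otimes\cB$-measurable. By Tonelli's theorem, with probability one we then have $P_t\leq U_t$ for all $t$ and $\nu$-almost every $\theta$. Step 2 needs no more, because $\rho\ll\nu$.
\end{remark}

\begin{remark}
When $\Theta$ is a single point and $P=U$, the theorem reduces to the forward and reverse Ville inequalities. Any self-contained proof must therefore establish both. Here that is done by the one line \eqref{eq:telescope}.
\end{remark}

\section{Extensions}
\label{sec:extensions}

The statement of Theorem 3.1 in \citet{chugg2023} does not name a filtration. Taken apart from its proof, it could be read as letting the filtration, or even the direction of time, depend on $\theta$. The next result shows that the bound fails under either reading, so nothing was lost by fixing the filtration in Section~\ref{sec:setting}. It also gives the exact price of using both directions.

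\begin{proposition}[Mixed families]
\label{prop:mixed}
Let $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] Let $\Theta$ be the disjoint union of measurable sets $\Theta^+$ and $\Theta^-$. Suppose that the hypotheses of Theorem~\ref{thm:master} hold on $\Theta^+$ for a forward filtration and on $\Theta^-$ for a reverse filtration. Then, for any prior $\nu$, with probability at least $1-2\delta$, \eqref{eq:master} holds for all $t$ and $\rho$.
\item[(b)] For every $c<2$, there is such a family, with two parameters and the uniform prior, for which \eqref{eq:master} fails for some $t$ and $\rho$ with probability greater than $c\delta$.
\item[(c)] There are two forward martingales of mean one, each in its own filtration, for which \eqref{eq:master} with the uniform prior fails for some $t$ and $\rho$ with probability greater than $\delta$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:proofs} contains the proof. For mixed families, then, $\log(1/\delta)$ should be replaced by $\log(2/\delta)$, and no smaller constant will do. Part (c) is an instance of a known obstacle to combining evidence across filtrations; see \citet{choe2024}.

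\section{Summary}

Supermartingales and reverse submartingales obey the same inequality \eqref{eq:shared}. Averaging it over the prior and summing along a decreasing sequence of events gives uniformity in time, and a tangent line to the exponential gives uniformity over posteriors. This proves the master theorem with its original constant and in its original generality. The direction of time enters only through the choice of the events $C_t$.

\appendix

\section{Omitted Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:mixed}}

\emph{Part (a).} Define $W_t^\pm$ in the same way as $W_t$, but with the priors $\nu(\cdot\,|\,\Theta^\pm)$, omitting any part of prior mass zero. By Step 1 and a union bound, with probability at least $1-2\delta$ we have $W_t^+\leq1$ and $W_t^-\leq1$ for all $t$. Then $W_t=\nu(\Theta^+)W_t^++\nu(\Theta^-)W_t^-\leq1$ for all $t$. Step 2 uses no martingale property, so it gives \eqref{eq:master}.

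\emph{A construction for (b) and (c).} Given events $(E_t)_{t\geq1}$ of positive probability, let $L_t=\ind_{E_t}/\Pr(E_t)$. Suppose the events decrease. Then $E_t$ is an atom of $\cG_t=\sigma(E_1,\dots,E_t)$, and both $L_t$ and $L_{t+1}$ integrate to one on this atom and vanish off it. Hence $(L_t)$ is a martingale. If instead the events increase, then $E_{t+1}$ is an atom of $\cG_{t+1}=\sigma(E_{t+1},E_{t+2},\dots)$, and the same reasoning shows that $(L_t)$ is a reverse martingale.

Take $t_0=1$, $\Theta=\{1,2\}$, and $\nu$ uniform. Set $P_t(\theta)=U_t(\theta)=\log L_t(\theta)$, where $L_t(\theta)$ is built from the events $E_t(\theta)$ given below. To make these processes real-valued, one may replace $L_t$ by $(1-\varepsilon)L_t+\varepsilon$. This preserves the mean and the martingale properties and, for small $\varepsilon>0$, the finitely many strict inequalities that follow.

\emph{Part (b).} Choose $n$ with $2n/(n+1)>c$, and then $p>0$ with $c\delta/n<p<2\delta/(n+1)$. Since $np<1$, we may take disjoint events $A_1,\dots,A_n$ of probability $p$ each. For $t\leq n$ let
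\[
E_t(1)=A_t\cup\dots\cup A_n,\qquad E_t(2)=A_1\cup\dots\cup A_t,
\]
and hold both sequences constant after time $n$. The first gives a forward martingale and the second a reverse martingale. On $A_t$, the AM-GM inequality gives
\[
\E_\nu P_t(\theta)=\log\frac{1}{p\sqrt{t(n+1-t)}}\geq\log\frac{2}{p(n+1)}>\log(1/\delta).
\]
So \eqref{eq:master} fails on $A_t$ at time $t$ with $\rho=\nu$. The probability of failure is at least $np>c\delta$.

\emph{Part (c).} Take disjoint events $A_1,A_2,A_3$, each of probability $p\in(\delta/3,\delta/2)$. Let $E_1(\theta)=A_\theta\cup A_3$, and $E_t(\theta)=A_\theta$ for $t\geq2$. On $A_3$, choose $t=1$ and $\rho=\nu$. On $A_\theta$ for $\theta\in\{1,2\}$, choose $t=2$ and let $\rho$ be the point mass at $\theta$, so that $\kl(\rho\|\nu)=\log2$. In all three cases,
\[
\E_\rho P_t-\kl(\rho\|\nu)=\log\frac{1}{2p}>\log(1/\delta).
\]
The probability of failure is therefore at least $3p>\delta$. \qed

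\end{document}
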